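\documentclass[11pt, reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\h}{\mathfrak{h}_T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\hs}[1]{\| #1 \|_{\rm HS}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title[Dimension-free regularity for nonlocal equations]{Dimension-free regularity for nonlocal elliptic equations and approximation by neural networks}
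\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35R11, 35B65. Secondary: 35J60, 68T07}
\keywords{Fractional Laplacian, fully nonlinear nonlocal equations, H\"older estimates, high dimension, neural networks}

\begin{document}

\begin{abstract}
We consider linear and fully nonlinear nonlocal equations in $\R^d$ whose kernels are symmetric, measurable, and lie between $1$ and $\Lambda$ times the kernel of the fractional Laplacian of order $\alpha\in[\alpha_0,2)$. We prove that bounded solutions in a ball of radius $r$ satisfy an interior H\"older estimate at the scale $r/\sqrt d$, with an exponent and a constant that depend only on $\Lambda$ and $\alpha_0$. This removes the dimension from the estimates of Bass--Levin and Caffarelli--Silvestre.

As a consequence, at each fixed accuracy all normalized solutions are approximated in mean square on an interior ball by ReLU networks of size polynomial in $d$. No network representation of the kernels or of the data is assumed. In this generality the degree of the polynomial must depend on the accuracy. Both results fail for uniformly elliptic equations of second order, for every fixed ellipticity ratio larger than one.
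\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Grohs and Herrmann \cite{GH} used the walk on spheres to build neural networks of moderate size for the Poisson equation in high dimension. Beznea et al.\ \cite{BCLPZ} obtained approximation in the uniform norm. Valenzuela \cite{Va} brought the question to the Dirichlet problem
\begin{equation}\label{eq:frac}
(-\Delta)^{\alpha/2}u=f\ \hbox{ in } D,\qquad u=g\ \hbox{ in } D^c,
\end{equation}
with $\alpha\in(1,2)$, by means of the walk on spheres for stable processes \cite{KOS}. There are related results for linear and semilinear parabolic equations with jumps \cite{GS,NNW} and for some zero-sum games \cite{RZ}. In these works the data are assumed to be well approximated by small networks, and a Monte Carlo scheme transfers this property to the solution.

It is natural to ask what the nonlocal equation itself contributes. Does it force its solutions to be simple in high dimension, even when the data are arbitrary, the kernel is rough and the equation is nonlinear? This is a question about regularity. H\"older estimates for such equations are due to Bass and Levin \cite{BL} and Silvestre \cite{Si}, and Caffarelli and Silvestre \cite{CS2} made them uniform as $\alpha\to2$. However, like those of Krylov and Safonov \cite{KS}, their exponents and constants depend on $d$, because the proofs compare the volumes of balls of different radii.

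The purpose of this paper is to show that for nonlocal equations this dependence can be removed, and to draw the consequences for neural networks.

\subsection{Setting}
Let $d\in\N$, $\alpha\in(0,2)$ and $\Lambda\ge1$. Let $\nu(dh)=c_{d,\alpha}|h|^{-d-\alpha}dh$ be the L\'evy measure of the fractional Laplacian with symbol $|\xi|^\alpha$, and put $\delta u(x,h)=u(x+h)+u(x-h)-2u(x)$. We consider the operators
\begin{equation}\label{eq:L}
Lu(x)=\frac12\int_{\R^d}\delta u(x,h)\,k(x,h)\,\nu(dh),\qquad 1\le k\le\Lambda,
\end{equation}
with $k$ measurable. The extremal operators of this class \cite{CS2} are
\[
M^-u(x)=\frac12\int_{\R^d}\big(\delta u(x,h)^+-\Lambda\,\delta u(x,h)^-\big)\nu(dh),\qquad M^+u=-M^-(-u).
\]

Let $D\subset\R^d$ be open, and let $u:\R^d\to\R$ be bounded, Borel, and continuous in $D$. If a $C^2$ function touches $u$ from below at $x$, then $M^-u(x)\in(-\infty,\infty]$ is well defined. We write $M^-u\le C_0$ in $D$ if the inequality holds at all such $x\in D$, and $M^+u\ge-C_0$ if $M^-(-u)\le C_0$. Inequalities in the viscosity sense imply these ones \cite[Lemma 3.3]{CS2}. We study functions that satisfy
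\begin{equation}\label{eq:main}
M^-u\le C_0\quad\hbox{and}\quad M^+u\ge-C_0\qquad\hbox{in } D.
\end{equation}
This covers bounded viscosity solutions of \eqref{eq:frac} with $|f|\le C_0$. It also covers those of every Bellman or Isaacs equation $\inf_a\sup_b(L_{ab}u+f_{ab})=0$ with $L_{ab}$ as in \eqref{eq:L} and $|f_{ab}|\le C_0$. We write $\norm{u}_\infty=\sup_{\R^d}|u|$.

\begin{thm}\label{thm:holder}
Let $\alpha_0\in(0,2)$ and $\Lambda\ge1$. There exist $\eta\in(0,1)$ and $C>0$, depending only on $\alpha_0$ and $\Lambda$, with the following property. Let $d\in\N$, $\alpha\in[\alpha_0,2)$, and let $u$ satisfy \eqref{eq:main}. If $B(x,r)\subset D$, then for all $y\in\R^d$
\begin{equation}\label{eq:holder}
|u(x)-u(y)|\le C\Big(\frac{\sqrt d\,|x-y|}{r}\Big)^{\eta}\Big(\norm{u}_\infty+\Big(\frac r{\sqrt d}\Big)^{\alpha}C_0\Big).
\end{equation}
\end{thm}

The length $r/\sqrt d$ is the typical displacement of one coordinate in an isotropic jump of length $r$. For translation invariant equations in the whole space one gains a derivative.

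\begin{cor}\label{cor:grad}
Let $\alpha\in[\alpha_0,2)$ and $\mathcal Iu=\inf_a\sup_bL_{ab}u$, where the $L_{ab}$ are as in \eqref{eq:L} with kernels independent of $x$. Let $f$ be bounded and Lipschitz, and let $u$ be a bounded continuous viscosity solution of $u-\mathcal Iu=f$ in $\R^d$. Then $u\in C^1$ and
\[
|\nabla u(x)-\nabla u(y)|\le C\Lip(f)\,|x-y|^\eta,
\]
with $C$ and $\eta$ depending only on $\alpha_0$ and $\Lambda$.
\end{cor}

For a ReLU network $\Phi$, we denote its realization by $\mathcal R(\Phi)$ and its number of parameters by $\mathcal P(\Phi)$; see Section \ref{sec:dnn}. Let $\m$ be the uniform \emph{probability} measure on $B(0,1)$, so that the small volume of the ball plays no role. We call $u$ a \emph{normalized solution} if it satisfies \eqref{eq:main} in $B(0,2)$ with $\norm{u}_\infty+d^{-\alpha/2}C_0\le1$. By scaling, the next result applies to any ball whose double lies in $D$.

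\begin{thm}\label{thm:dnn}
Let $\alpha_0$, $\Lambda$ and $\eta$ be as in Theorem \ref{thm:holder}. Let $d\in\N$, $\alpha\in[\alpha_0,2)$ and $\varepsilon\in(0,1)$. For every normalized solution $u$ there is a ReLU network $\Phi$ with one hidden layer such that:
\begin{enumerate}
\item Accuracy: $\norm{u-\mathcal R(\Phi)}_{L^2(\m)}\le\varepsilon$.
\item Size: $\mathcal P(\Phi)\le C_\varepsilon\,d^{\,C\varepsilon^{-2/\eta}}$, where $C=C(\alpha_0,\Lambda)$ and $C_\varepsilon=C(\varepsilon,\alpha_0,\Lambda)$.
\item Structure: the hidden layer depends only on $d,\varepsilon,\alpha_0,\Lambda$. Only the output weights depend on $u$.
\end{enumerate}
\end{thm}

Our last result shows that the degree in (2) cannot be bounded independently of $\varepsilon$, and that nonlocality is essential.

\begin{thm}\label{thm:lower}
The following statements hold for ReLU networks of arbitrary depth.
\begin{enumerate}
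\item For each $k\in\N$ there exist $\varepsilon_k,c_k>0$ with this property. For all $\alpha\in(0,2)$ and $d\ge\max\{k,2\}$ there is a normalized solution $u$, with $\Lambda=1$, such that $\norm{u-\mathcal R(\Phi)}_{L^2(\m)}\le\varepsilon_k$ implies $\mathcal P(\Phi)\ge c_kd^{k/2}$.
\item For each $\kappa\in(0,1)$ there exists $c>0$ with this property. For all large $d$ there are a smooth matrix field $A$ with $(1-\kappa)I\le A\le(1+\kappa)I$, and a smooth solution of $\tr(AD^2u)=0$ in $B(0,2)$ with $|u|\le1$, such that $\norm{u-\mathcal R(\Phi)}_{L^2(\m)}\le1/8$ implies $\mathcal P(\Phi)\ge\exp(cd^{1/5})$. Moreover, \eqref{eq:holder} does not hold for this class of equations with $C$ and $\eta$ independent of $d$.
\end{enumerate}
\end{thm}

\subsection{Idea of the proof}
The measure $\nu$ is a mixture of Gaussian measures. If a standard Gaussian measure is reweighted by a function with values in $[1,\Lambda]$, its covariance moves by a bounded amount in the \emph{Hilbert--Schmidt} norm, whatever the dimension. We use this fact in three stages.

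First, we let each jump take place gradually, and we follow the conditional mean of its endpoint. This mean is a diffusion whose matrix stays at bounded Hilbert--Schmidt distance from the identity. Minimizing over all unfinished jumps turns a nonlocal supersolution into a supersolution of a second order inequality (Section \ref{sec:jumps}).

Second, we prove a measure estimate for that inequality (Section \ref{sec:gauss}). We slide paraboloids with Gaussian vertices and compute the entropy of the contact points. A given point contributes only for a bounded range of logarithmic openings. After averaging over openings and variances, the contact points are almost Gaussian. This leads to a weak Harnack inequality (Section \ref{sec:harnack}).

Third, we measure oscillations on neighborhoods of a Brownian path, in place of balls (Section \ref{sec:proof}). Gaussian concentration on path space controls the contribution of the larger scales.

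\subsection{Discussion}
We comment on the scope of the results and on the origin of the tools.
\begin{enumerate}
\item In \cite{GH,Va}, overcoming the curse of dimensionality means a size polynomial in both $d$ and $1/\varepsilon$, under network hypotheses on the data. Theorem \ref{thm:dnn} is a different kind of statement. It allows fully nonlinear equations, rough kernels and arbitrary bounded data. On the other hand it is interior, and it is polynomial in $d$ only at fixed accuracy. By Theorem \ref{thm:lower}(1), a bound polynomial in both variables is false in this generality.

\item Uniformity as $\alpha\to2$ is consistent with Theorem \ref{thm:lower}(2). The matrices that arise in this limit are multiples of $\int_{\mathbb S^{d-1}}k(\omega)\,\omega\omega^T d\omega$. For fixed $\Lambda$ and large $d$ they form only a small part of the uniformly elliptic class.

\item For second order equations, smallness conditions on the coefficients go back to Cordes \cite{Co}; see \cite{KL} for recent quantitative exponents and \cite{BG} for Harnack inequalities in infinite dimension. No smallness of $\Lambda-1$ is needed here. We know of no earlier dimension-free H\"older estimate for the class \eqref{eq:main}. We do not track the dependence of $\eta$ on $\Lambda$, and we do not treat drifts or nonsymmetric kernels.

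\item Sliding paraboloids is the method of Cabr\'e \cite{Ca} and Savin \cite{Sa}. Wang and Zhang \cite{WZ} developed it for weighted measures, and Mooney \cite{Mo} used it to avoid covering arguments. An integration over the openings, leading to an entropy inequality, also appears in the recent work \cite{Gap} on harmonic measure. Our entropy computation is that of the transport proofs of Gaussian inequalities \cite{CE}. The treatment of jumps combines a Poisson kernel of the type in \cite{CS1} with the idea of embedding a measure in a martingale of conditional means, as in F\"ollmer's process and in \cite{EMZ}.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
We fix $\alpha_0$ and $\Lambda$. A constant is \emph{universal} if it depends only on these two numbers. Unless stated otherwise, $C$ denotes a universal constant. We put
\[
\beta=\alpha/2,\qquad\theta=\alpha_0/4,
\]
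so that $2\theta\le\beta<1$ when $\alpha\ge\alpha_0$. We write $\hs{H}^2=\tr(HH^T)$. The process $W$ is a standard Brownian motion in $\R^d$ started at $0$, with filtration $(\mathcal F_t)$. The law of $W_t$ is $\gamma_t$, and $P_tf(x)=\E f(x+W_t)$.

\subsection{Gaussian tools}
A comparison of symbols gives the subordination formula
\begin{equation}\label{eq:subord}
\nu=\frac{2^\beta\beta}{\Gamma(1-\beta)}\int_0^\infty\gamma_s\,s^{-1-\beta}ds.
\end{equation}
Let $\psi$ be bounded and $C^2$ near $x$. Since $2^\beta/\Gamma(2-\beta)\le3$, we obtain
\begin{equation}\label{eq:interp}
|P_s\psi(x)-\psi(x)|\le2\min\{as,1\}\ \hbox{ for all } s>0\quad\Longrightarrow\quad|(-\Delta)^{\beta}\psi(x)|\le6a^\beta.
\end{equation}
The Cauchy--Schwarz inequality applied to the Gaussian density gives, for Borel sets $F$,
\begin{equation}\label{eq:shift}
|\nabla P_t1_F|\le t^{-1/2},\qquad P_t1_F(x)\le e^{|x-z|^2/(2t)}\big(P_t1_F(z)\big)^{1/2}.
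\end{equation}
For probability measures $\rho\ll\gamma$, let $\Ent(\rho|\gamma)=\int\log\frac{d\rho}{d\gamma}\,d\rho$. We use the variational inequality and Pinsker's inequality in the form
\begin{equation}\label{eq:entropy}
\int\psi\,d\rho\le\Ent(\rho|\gamma)+\int(e^\psi-1)\,d\gamma,\qquad|\rho(F)-\gamma(F)|\le\Ent(\rho|\gamma)^{1/2}.
\end{equation}

\begin{thm}[Borell \cite{Bo}]\label{thm:borell}
Let $E$ be a Borel set of paths with $\PP(W\in E)\ge1/2$, and let $a>0$. With probability at least $1-e^{-a^2/2}$ there is an absolutely continuous path $h$ such that $h_0=0$, $\int_0^\infty|h_t'|^2dt\le a^2$ and $W+h\in E$.
\end{thm}

\subsection{Averages over scales}
Our substitute for the density of a Borel set $F$ in a ball is
\[
\h(F,z)=\frac1{\log T}\int_1^TP_t1_F(z)\frac{dt}t,\qquad\h(F)=\h(F,0),\qquad T\ge e.
\]
It satisfies
\begin{equation}\label{eq:hsmooth}
|\nabla_z\h(F,z)|\le\frac2{\log T},\qquad\Big|\frac12\Delta_z\h(F,z)\Big|\le\frac1{\log T}.
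\end{equation}
The first bound follows from \eqref{eq:shift}. For the second, write $\frac12\Delta P_t=\partial_tP_t$ and integrate by parts in $t$. The next lemma is a form of Hopf's maximal inequality.

\begin{lem}\label{lem:hopf}
Let $F$ be Borel and $s_*\ge1$. Let $G$ be the set of points $x$ such that $\frac1s\int_0^sP_r1_F(x)\,dr\le\frac1{10}$ for some $s\in(0,s_*]$. Then
\[
\h(F)\le1-\frac9{10}\h(G)+\frac{3+\log s_*}{\log T}.
\]
\end{lem}

\begin{proof}
Let $G_\epsilon$ be the closed set obtained by requiring $s\in[\epsilon,s_*]$, and let $s(x)$ be the least such $s$ for $x\in G_\epsilon$. Let $t_1$ be the first time at which $W$ lies in $G_\epsilon$, and let $t_{j+1}$ be the first such time not smaller than $t_j+s(W_{t_j})$.

Fix $a>0$. The intervals $[t_j,t_j+s(W_{t_j}))$ with $t_j\le a$ are disjoint, lie in $[0,a+s_*]$, and cover $\{t\le a:W_t\in G_\epsilon\}$. By the strong Markov property,
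\[
\frac9{10}\int_0^a\gamma_t(G_\epsilon)\,dt\le\int_0^{a+s_*}\gamma_t(F^c)\,dt.
\]
Let $\epsilon\to0$. Then $Q(a)=\int_0^a\big(\frac9{10}\gamma_t(G)-\gamma_t(F^c)\big)dt$ satisfies $-a\le Q(a)\le\min\{a,s_*\}$. Therefore
\[
\int_1^TQ'(t)\frac{dt}t=\frac{Q(T)}T-Q(1)+\int_1^T\frac{Q(t)}{t^2}\,dt\le3+\log s_*.\qedhere
\]
\end{proof}

\section{Deep Neural Networks}\label{sec:dnn}

\subsection{Setting}
We use the conventions of \cite{Va}. A network $\Phi$ is a finite sequence of affine maps $\R^{k_{i-1}}\to\R^{k_i}$, with $k_0=d$ and final dimension $1$. Its realization $\mathcal R(\Phi)$ is their composition, with $t\mapsto t^+$ applied to each coordinate between consecutive maps. Its size is $\mathcal P(\Phi)=\sum_ik_i(k_{i-1}+1)$. The two lemmas of this section combine classical facts.

\subsection{Approximation of Lipschitz functions}

\begin{lem}\label{lem:jackson}
Let $k\in\N$ and $\varepsilon\in(0,1)$. There are affine functions $a_1,\dots,a_m$ on $\R^d$, with $m\le C(k,\varepsilon)\,d^{3k}$, such that every Lipschitz function $v:B(0,1)\to[-2,2]$ satisfies
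\[
\min_{c\in\R^m}\Big\|v-\sum_ic_ia_i^+\Big\|_{L^2(\m)}\le\frac{\Lip(v)}{\sqrt{kd}}+\varepsilon.
\]
\end{lem}

\begin{proof}
Write $v=\sum_jv_j$ in $L^2(\m)$, where $v_j$ is a polynomial of degree at most $j$ orthogonal to all polynomials of degree less than $j$. The operator $p\mapsto-\operatorname{div}((I-xx^T)\nabla p)$ is symmetric on polynomials, since the vector field is tangent to the sphere. It multiplies the leading part of degree $j$ by $j(j+d)$. Hence $v_j$ is an eigenfunction, and Bessel's inequality for the associated quadratic form gives
\[
\sum_jj(j+d)\norm{v_j}_{L^2(\m)}^2\le\Lip(v)^2.
\]
So $p=\sum_{j\le k}v_j$ is within $\Lip(v)/\sqrt{kd}$ of $v$.

The inequality of Brudnyi and Ganzburg \cite{BrG} states that $\sup_{B(0,1)}|p|\le(4d/\m(E))^k\sup_E|p|$ for $E\subset B(0,1)$. Since $\m(|p|\le3)\ge1/2$, we get $|p|\le3(8d)^k$ on the ball. By restriction to coordinate subspaces of dimension at most $k$, every coefficient of $p$ is bounded by $C(k)d^k$.

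There are at most $(d+1)^k$ monomials. By polarization, each is a combination of at most $2^k$ powers $(a\cdot x)^j$, with $|a|\le1$, $j\le k$ and coefficients bounded by $C(k)$. On $[-1,1]$, the function $t^j$ is within $2k/M$ of its piecewise linear interpolant at $M+1$ equidistant nodes. That interpolant is a combination of $M+1$ ReLU units. It suffices to take $M=C(k,\varepsilon)d^{2k}$.
\end{proof}

\subsection{A counting bound}

\begin{lem}\label{lem:count}
Let $\varepsilon\in(0,1)$. Suppose that $N$ functions with values in $[-1,1]$ are at mutual distance at least $4\varepsilon$ in $L^2(\m)$, and that each is within $\varepsilon$ of a network with at most $P$ parameters. Then $\log N\le CP^2\log(2/\varepsilon)$, with an absolute constant $C$.
\end{lem}

\begin{proof}
Truncate the realizations to $[-1,1]$. They are $2\varepsilon$-separated in $L^2(\m)$, hence $2\varepsilon^2$-separated in $L^1(\m)$. There are at most $2^P$ architectures, and each has pseudo-dimension at most $CP^2$ \cite{BHLM}. Truncation does not increase the pseudo-dimension. By \cite{Ha}, a $[-1,1]$-valued class of pseudo-dimension at most $V$, $V\ge1$, contains at most $(C/\delta)^{V}$ functions that are $\delta$-separated in $L^1(\m)$.
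\end{proof}

\section{A Gaussian measure estimate}\label{sec:gauss}

For $K\ge1$, let $\mathcal A_K$ be the set of symmetric matrices with $A\ge K^{-1}I$ and $\hs{A-I}\le K$. Define
\[
\mathcal Q_K(H)=\min_{A\in\mathcal A_K}\tr(AH),\qquad V_\tau(y)=\inf_{x\in\R^d}\Big\{V(x)+\frac{|x-y|^2}{2\tau}\Big\}.
\]
In this section, constants depend only on $K$.

\begin{lem}\label{lem:matrix}
There is $R_K>0$ such that every symmetric matrix $H>-I$ satisfies
\[
\log\det(I+H)\le\mathcal Q_K(H)+\Psi(\hs H),\qquad\hbox{where }\ \Psi(r)=Kr\,1_{\{r\le R_K\}}.
\]
\end{lem}

\begin{proof}
Let $A$ attain the minimum. Let $h_i$ be the eigenvalues of $H$, and let $a_i$ be the diagonal entries of $A$ in an orthonormal eigenbasis of $H$. Then $a_i\ge1/K$ and $\sum(a_i-1)^2\le K^2$. We must bound $\psi=\sum_i(\log(1+h_i)-a_ih_i)$. First, $\psi\le\sum(1-a_i)h_i\le K\hs H$.

Next, for $h>-1$ and $a>0$,
\[
\log(1+h)-ah\le a-1-\log a\le\frac{(a-1)^2}a,\qquad h-\log(1+h)\ge\frac{h^2}{2(1+|h|)}.
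\]
Write $a_i=\kappa+(1-\kappa)a_i'$ with $\kappa=1/(2K)$, so that $a_i'\ge\kappa$. Then
\[
\psi=(1-\kappa)\sum_i\big(\log(1+h_i)-a_i'h_i\big)-\kappa\sum_i\big(h_i-\log(1+h_i)\big)\le4K^3-\frac{\kappa\hs H^2}{2(1+\hs H)}.
\]
This is negative when $\hs H$ is large.
\end{proof}

\begin{prop}\label{prop:gauss}
Let $T\ge e$. Let $V$ be bounded and lower semicontinuous, with $\mathcal Q_K(D^2V)\le1$ in $\R^d$ in the viscosity sense. Assume that $V(0)\le1$ and that $\int(V_3)^-d\gamma_t\le1$ for all $t\in[1,T]$. Then
\[
\h(\{V>T^3\})\le\frac{C}{\sqrt{\log T}}.
\]
\end{prop}

\begin{proof}
{\bf Step 1. Regularization.} For $\epsilon\in(0,1)$, the function $V_\epsilon$ is bounded, Lipschitz and semiconcave, and it satisfies the same differential inequality. Moreover $(V_\epsilon)_2\ge V_3$, and $V_\epsilon\uparrow V$ as $\epsilon\downarrow0$. We may therefore assume that $V$ is Lipschitz and semiconcave, with $\int(V_2)^-d\gamma_t\le1$ for $t\in[1,T]$. By Alexandrov's theorem, $V$ is twice differentiable almost everywhere, and $\mathcal Q_K(D^2V)\le1$ at these points.

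\medskip\noindent
{\bf Step 2. Contact points.} Fix $\tau\in(0,1]$ and put $v=\tau V_\tau$. This function is Lipschitz and semiconcave. For almost every $y$, the infimum defining $V_\tau(y)$ is attained only at $S(y)=y-\nabla v(y)$.

Let $E$ be the closed set of all minimizers, as $y$ ranges over $\R^d$. At $x\in E$ the function $V$ is differentiable, and the corresponding vertex is $Y(x)=x+\tau\nabla V(x)$. At such a point, $\tau V+|\cdot|^2/2$ lies above its tangent plane and below a tangent paraboloid of fixed opening. Hence $Y$ is Lipschitz on $E$, as in \cite{Sa,Mo}. By the area formula, the image $\rho_t$ of $\gamma_t$ under $S$ has density
\begin{equation}\label{eq:density}
\frac{d\rho_t}{d\gamma_t}(x)=1_E(x)\det\big(I+\tau D^2V(x)\big)\exp\Big(\frac{|x|^2-|Y(x)|^2}{2t}\Big).
\end{equation}
Also $\tau D^2V>-I$ holds $\rho_t$-almost everywhere.

\medskip\noindent
{\bf Step 3. Growth of the mean.} Put $\bar v(t)=1+\int v\,d\gamma_t$. Since $\rho_t$ is absolutely continuous, for almost every $y$ the function $v$ is twice differentiable at $y$ and $V$ is twice differentiable at $x=S(y)$. Choose $A\in\mathcal A_K$ with $\tr(AD^2V(x))\le1$. For all $\xi\in\R^d$,
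\[
v(y+\xi)\le\tau V(x+A^{1/2}\xi)+\tfrac12\big|x-y+(A^{1/2}-I)\xi\big|^2,
\]
with equality at $\xi=0$. Thus $\Delta v(y)\le\tau+\hs{A^{1/2}-I}^2\le1+K^2$. By semiconcavity this bound also holds in the sense of distributions. Since $v(0)\le1$ and $v\ge-(V_2)^-$, we conclude that
\begin{equation}\label{eq:mean}
0\le\bar v(t)\le Ct,\qquad t\in[1,T].
\end{equation}

\medskip\noindent
{\bf Step 4. Entropy.} Let $t\in[1,T]$. By \eqref{eq:density},
\[
\Ent(\rho_t|\gamma_t)=\int\log\det(I+\tau D^2V)\,d\rho_t-\frac1t\int y\cdot\nabla v\,d\gamma_t+\frac1{2t}\int|\nabla v|^2d\gamma_t.
\]
The second term equals $-2\bar v'(t)$. For the third, compare $v=\tau V(S)+\frac12|\nabla v|^2$ with $\tau V_{2\tau}\le\tau V(S)+\frac14|\nabla v|^2$. This gives $\frac14|\nabla v|^2\le v+(V_2)^-$, so the third term is at most $2\bar v(t)/t$. By Lemma \ref{lem:matrix},
\[
\Ent(\rho_t|\gamma_t)\le\tau+\int\Psi(\tau\hs{D^2V})\,d\rho_t-2t\Big(\frac{\bar v(t)}t\Big)'.
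\]
In particular the entropy is finite. We apply \eqref{eq:entropy} to $2\Psi(\tau\hs{D^2V})$ and absorb half of the entropy in the left hand side. Integrating in $t$ and using \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:entbound}
\int_1^T\Ent(\rho_t|\gamma_t)\frac{dt}t\le C+2\tau\log T+\int_1^T\!\!\int\big(e^{2\Psi(\tau\hs{D^2V})}-1\big)\,d\gamma_t\,\frac{dt}t.
\end{equation}

\medskip\noindent
{\bf Step 5. Choice of the opening.} For every $a\ge0$,
\[
\int_0^\infty\big(e^{2\Psi(\tau a)}-1\big)\frac{d\tau}\tau\le\int_0^{R_K}(e^{2Kr}-1)\frac{dr}r\le C.
\]
So the integral of the right hand side of \eqref{eq:entbound} over $\tau\in[1/T,1]$, with respect to $d\tau/\tau$, is at most $C\log T$. We can therefore fix $\tau\in[1/T,1]$ such that $\int_1^T\Ent(\rho_t|\gamma_t)\,dt/t\le C$.

Now $V(S(y))\le V_\tau(y)$, and $\int(V_\tau)^+d\gamma_t\le CT^2$ by \eqref{eq:mean}. Hence $\rho_t(V>T^3)\le C/T$. Pinsker's inequality gives
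\[
\gamma_t(V>T^3)\le\frac CT+\Ent(\rho_t|\gamma_t)^{1/2}.
\]
We conclude by averaging in $t$ and using the Cauchy--Schwarz inequality.
\end{proof}

\section{Representation of jumps by diffusions}\label{sec:jumps}

\subsection{Unfinished jumps}
Let $n\ge80$ be a universal integer, to be fixed in Lemma \ref{lem:embed}. Let $\zeta>0$ be a random variable such that $n/\zeta$ has the Gamma law with shape $n+1$ and scale $1$. Then
\begin{equation}\label{eq:zeta}
\E\zeta=1,\qquad\E(n+1-n/\zeta)^2=n+1,\qquad\E(\zeta^{\pm1/2}-1)^2\le\E(\zeta^{\pm1}-1)^2\le2/n.
\end{equation}
Let $Z$ be an independent standard Gaussian vector in $\R^d$. Let $\pi_{z,s}$ be the law of $X=z+\sqrt{s\zeta}\,Z$, and put $\mathcal Hf(z,s)=\int f\,d\pi_{z,s}$.

For $s>0$, the density of $\pi_{z,s}$ is a constant multiple of $s^{n+1}(2ns+|x-z|^2)^{-d/2-n-1}$. If $f$ is Borel with at most linear growth, differentiation of this kernel shows that $\mathcal Hf$ is smooth for $s>0$ and that
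\begin{equation}\label{eq:ext}
\mathcal G\mathcal Hf=0,\qquad\hbox{where }\ \mathcal G=\frac12\Delta_z+\frac sn\partial_s^2-\partial_s.
\end{equation}
Differentiation of the joint density of $(s\zeta,X)$ gives
\begin{equation}\label{eq:score}
\nabla_z\mathcal Hf=\E\Big[f(X)\frac Z{\sqrt{s\zeta}}\Big],\qquad s\,\partial_s\mathcal Hf=\E\big[f(X)(n+1-n/\zeta)\big].
\end{equation}
Finally, by \eqref{eq:subord},
\begin{equation}\label{eq:mixture}
\nu=c_\alpha\int_0^\infty\pi_{0,s}\,s^{-1-\beta}ds,\qquad c_\alpha=\frac{2^\beta\beta}{\Gamma(1-\beta)\,\E\zeta^\beta}\ge\beta(1-\beta).
\end{equation}

\begin{defn}
A \emph{state} is a triple $\sigma=(z,s,q)$, where $z\in\R^d$, $s\ge0$ and $q:\R^d\to[1,\Lambda]$ is Borel. Its law is $\mu_\sigma=q\,\pi_{z,s}/\mathcal Hq(z,s)$, and its barycenter is $b(\sigma)=\int x\,\mu_\sigma(dx)$.
\end{defn}

Note that $\Lambda^{-1}\pi_{z,s}\le\mu_\sigma\le\Lambda\pi_{z,s}$, and that $\mu_\sigma$ is the point mass at $z$ when $s=0$.

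\begin{lem}\label{lem:embed}
There are universal $n$ and $K$ for which the following holds.
\begin{enumerate}
\item Every state satisfies $|b(\sigma)-z|\le\Lambda\sqrt s$.
\item Let $\sigma_0=(z_0,s_0,q)$ with $s_0>0$. Let $w$ be bounded and Borel, let $\phi\in C^2(0,\infty)$, and let $\varphi$ be $C^2$ near $b(\sigma_0)$. Suppose that
\[
(z,s)\mapsto\int w\,d\mu_{(z,s,q)}+\phi(s)-\varphi(b(z,s,q))
\]
has a local minimum at $(z_0,s_0)$. Then, for some $\lambda\in[\frac12,\frac32]$,
\[
\frac12\mathcal Q_K\big(D^2\varphi(b(\sigma_0))\big)\le\frac{s_0}n\phi''(s_0)-\lambda\phi'(s_0).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\widetilde\E$ and $\widetilde\Cov$ refer to the probability weighted by $q(X)/\mathcal Hq(z,s)\in[\Lambda^{-1},\Lambda]$. For a square integrable function $\psi(\zeta)$, we have
\begin{equation}\label{eq:tilt}
\big|\widetilde\E[\psi(\zeta)Z]\big|\le\Lambda\big(\E\psi(\zeta)^2\big)^{1/2},\qquad\hs{\widetilde\E[ZZ^T]-I}\le\sqrt2\Lambda,\qquad\widetilde\Cov(Z)\ge\Lambda^{-1}I.
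\end{equation}
For the first bound, test against a unit vector. For the second, test against a symmetric matrix $Q$ and use $\E(Z\cdot QZ-\tr Q)^2=2\hs Q^2$. The third holds because a variance is a minimum of second moments. The first bound, with $\psi(\zeta)=\zeta^{1/2}$, proves (1).

For (2), consider the operator
\[
\mathcal G_qF=\frac{\mathcal G(F\,\mathcal Hq)}{\mathcal Hq}=\mathcal GF+\nabla_z\log\mathcal Hq\cdot\nabla_zF+\frac{2s}n\,\partial_s\log\mathcal Hq\;\partial_sF.
\]
It is elliptic and has no term of order zero, so it is nonnegative at a local minimum. By \eqref{eq:ext}, it annihilates $\int w\,d\mu_{(z,s,q)}$ and every component of $b$. The chain rule gives, at $(z_0,s_0)$,
\[
\frac12\tr\big(AD^2\varphi(b)\big)\le\frac sn\phi''-\lambda\phi',
\]
where
\[
A=JJ^T+\frac{2s}n\,\partial_sb\,(\partial_sb)^T,\qquad J=D_zb,\qquad\lambda=1-\frac{2s}n\,\partial_s\log\mathcal Hq.
\]
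By \eqref{eq:zeta} and \eqref{eq:score}, $|\lambda-1|\le2\Lambda\sqrt{n+1}/n$. This is at most $1/2$ for large $n$.

It remains to show that $A\in\mathcal A_K$. From \eqref{eq:score},
\[
J=\widetilde\E[ZZ^T]-\widetilde\E[\zeta^{1/2}Z]\;\widetilde\E[\zeta^{-1/2}Z]^T,\qquad\sqrt s\,\partial_sb=\widetilde\Cov\big(\zeta^{1/2}Z,\;n+1-n/\zeta\big).
\]
By \eqref{eq:zeta} and \eqref{eq:tilt}, $\hs{J-\widetilde\Cov(Z)}\le4\Lambda^2/\sqrt n$. Fix $n$ so large that this is at most $1/(2\Lambda)$. Then $\xi\cdot J\xi\ge|\xi|^2/(2\Lambda)$ for all $\xi$, and so $A\ge JJ^T\ge(2\Lambda)^{-2}I$. Also $\hs{J-I}\le3\Lambda^2$, which gives $\hs{JJ^T-I}\le15\Lambda^4$. Testing the last covariance against unit vectors gives $\sqrt s\,|\partial_sb|\le\Lambda\sqrt{n+1}$. Hence the rank one term in $A$ has norm at most $4\Lambda^2$, and we can take $K=19\Lambda^4$.
\end{proof}

\subsection{The envelope of a supersolution}
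For a parameter $\ell\ge1$, put
\[
\chi(r)=\min_{0<p\le\ell}(pr-\log p)=\begin{cases}1+\log r,&r\ge1/\ell,\\ \ell r-\log\ell,&r\le1/\ell.\end{cases}
\]
This function is increasing and $\ell$-Lipschitz. Let $N=1+3\Lambda/\theta$. Given a bounded continuous function $w$ on $\R^d$, put $U(\sigma)=\int w\,d\mu_\sigma$ and define two costs,
\[
c_1(\sigma)=\chi(U(\sigma))+s^{40}-Ns,\qquad c_2(\sigma)=\ell\,U(\sigma)-\log\ell+s^\theta.
\]
The \emph{envelope} of $w$ is
\[
V(x)=\inf\big\{\min(c_1(\sigma),c_2(\sigma)):\ b(\sigma)=x\big\}.
\]
The cost $c_1$ keeps the jumps short. The cost $c_2$ accounts for long jumps into regions where $w$ is negative. Since $w$ is continuous, the infimum is unchanged if we require $s>0$.

\begin{prop}\label{prop:envelope}
If $M^-w\le1/\ell$ in $\R^d$, then $V$ is bounded and lower semicontinuous, $V\le\chi(w)$, and $\mathcal Q_K(D^2V)\le3N$ in the viscosity sense.
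\end{prop}

\begin{proof}
{\bf Step 1. Minimizing states.} States with $s=0$ give $V\le\chi(w)$, and both costs are bounded below. Consider states $\sigma_j=(z_j,s_j,q_j)$ such that $b(\sigma_j)\to x$ and $\min(c_1,c_2)$ stays bounded. Then $s_j$ is bounded, and so is $z_j$. Along a subsequence, $(z_j,s_j)\to(z,s)$ and $q_j\to q$ weakly$^*$ in $L^\infty$.

If $s>0$, the densities of $\pi_{z_j,s_j}$ converge in $L^1((1+|y|)dy)$, so $U$ and $b$ pass to the limit. If $s=0$, then $z=x$ and $U(\sigma_j)\to w(x)$. Hence the infimum is attained and $V$ is lower semicontinuous.

Now let $\varphi$ touch $V$ from below at $x$, and let $\sigma_0=(z_0,s_0,q)$ be a minimizing state for $x$.

\medskip\noindent
{\bf Step 2. The case $s_0>0$.} The function $\min(c_1,c_2)$ is a minimum of functions $pU-\log p+\phi(s)$, with $\phi(s)=s^{40}-Ns$ or $\phi(s)=s^\theta$. Choose one that attains the minimum at $\sigma_0$. Near $(z_0,s_0)$ it is at least $V(b)\ge\varphi(b)$, with equality at $(z_0,s_0)$. So Lemma \ref{lem:embed} applies. For the two choices of $\phi$, the quantity $\frac sn\phi''-\lambda\phi'$ equals
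\[
40s^{39}\Big(\frac{39}n-\lambda\Big)+\lambda N\qquad\hbox{or}\qquad\theta s^{\theta-1}\Big(\frac{\theta-1}n-\lambda\Big).
\]
Both are at most $3N/2$. Thus $\mathcal Q_K(D^2\varphi(x))\le3N$.

\medskip\noindent
{\bf Step 3. The case $s_0=0$ does not occur.} In this case $V(x)=\chi(w(x))=pw(x)-\log p$, where $0<p\le\ell$ and either $p=\ell$ or $pw(x)=1$. Since $V\le pw-\log p$, the function $(\varphi+\log p)/p$ touches $w$ from below at $x$. Hence $pM^-w(x)\le1$.

Put $k(h)=1$ if $\delta w(x,h)\ge0$ and $k(h)=\Lambda$ otherwise. Since $k$ is even, the states $\sigma_s=(x,s,k(\cdot-x))$ have barycenter $x$. The negative part of $\delta w(x,\cdot)$ is $\nu$-integrable, so \eqref{eq:mixture} gives
\[
M^-w(x)=c_\alpha\int_0^\infty\mathcal Hk(0,s)\big(U(\sigma_s)-w(x)\big)s^{-1-\beta}ds.
\]
For $s\le1$, the inequality $c_1(\sigma_s)\ge V(x)$ gives
\[
p\big(U(\sigma_s)-w(x)\big)\ge\chi(U(\sigma_s))-\chi(w(x))\ge(N-1)s.
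\]
For $s>1$, the inequality $c_2(\sigma_s)\ge V(x)$ gives $\ell U(\sigma_s)\ge pw(x)-s^\theta$. If $p=\ell$, this says that $p(U(\sigma_s)-w(x))\ge-s^\theta$. If $pw(x)=1$, it implies $pU(\sigma_s)\ge-s^\theta$. In both cases $p(U(\sigma_s)-w(x))\ge-2s^\theta$. Since $1\le\mathcal Hk\le\Lambda$, we get
\[
1\ge pM^-w(x)\ge c_\alpha\Big(\frac{N-1}{1-\beta}-\frac{2\Lambda}{\beta-\theta}\Big)\ge\frac{c_\alpha}{1-\beta}\cdot\frac\Lambda\theta\ge2,
\]
a contradiction.
\end{proof}

\section{A weak Harnack inequality}\label{sec:harnack}

The classical weak Harnack inequality concerns functions that are nonnegative in a ball. We need a version for functions that are almost nonnegative near a typical Brownian path.

\begin{prop}\label{prop:harnack}
There are universal constants $T\ge e^{300}$, $L\ge1$ and $\varepsilon_0>0$ with the following property. Let $u$ be bounded and continuous, with $M^-u\le\varepsilon_0$ in $\R^d$ and $u(0)\le1$. Suppose that there is a measurable functional $\Xi\ge0$ of $W$ such that $\E\Xi\le\varepsilon_0$ and, almost surely,
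\begin{equation}\label{eq:almostpos}
u(z)\ge-\Xi-\varepsilon_0\big(t+|z-W_t|^2\big)^\theta\qquad\hbox{for all } t\ge0,\ z\in\R^d.
\end{equation}
Then $\h(\{u\ge L\})\le1/4$.
\end{prop}

\begin{proof}
We choose $T$ large first, and then $\varepsilon_0$ and $L$ in terms of $T$. Take $\ell=T^4$ and $\varepsilon_0\le1/\ell$. Let $V$ be the envelope of $w=1+u$.

\medskip\noindent
{\bf Step 1. Lower bounds for the costs.} Fix $t\in[1,T]$ and condition on the path up to time $t$. For almost every such path, the following holds for all states $\sigma=(z,s,q)$. Take $\zeta$ independent of $W$, and apply \eqref{eq:almostpos} at the time $t+s\zeta$ and at the point $z+W_{t+s\zeta}-W_t$. This point has conditional law $\pi_{z,s}$. By Jensen's inequality,
\[
\int u^-d\mu_\sigma\le\Lambda\,\E[\Xi|\mathcal F_t]+\Lambda\varepsilon_0\big(t+s+|z-W_t|^2\big)^\theta.
\]
Put $x=b(\sigma)$ and $\Xi_t=\ell\Lambda\,\E[\Xi|\mathcal F_t]$. By Lemma \ref{lem:embed}(1), $|z-W_t|^2\le2|x-W_t|^2+2\Lambda^2s$. If $\varepsilon_0$ is small in terms of $T$, we obtain
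\begin{equation}\label{eq:negpart}
\ell\int u^-d\mu_\sigma\le\Xi_t+1+s^\theta+\tfrac16|x-W_t|^2,\qquad\E\Xi_t\le1/T.
\end{equation}
Choose a universal $C_1\ge3N$ such that $s^{40}-Ns-s^\theta\ge\frac12s^{40}-C_1+1$ for all $s\ge0$. We have $U(\sigma)\ge1-\int u^-d\mu_\sigma$ and $\chi(1)=1$. Therefore
\begin{equation}\label{eq:costs}
\begin{aligned}
c_1(\sigma)&\ge\tfrac12s^{40}-C_1+1-\Xi_t-\tfrac16|x-W_t|^2,\\
c_2(\sigma)&\ge\ell-\log\ell-1-\Xi_t-\tfrac16|x-W_t|^2.
\end{aligned}
\end{equation}

\medskip\noindent
{\bf Step 2. The envelope is usually small.} By \eqref{eq:costs}, $V_3(W_t)\ge1-C_1-\Xi_t$. Hence $\int(V_3)^-d\gamma_t\le C_1$. Also $V(0)\le\chi(2)\le C_1$ and $(V/C_1)_3\ge V_3/C_1$. By Proposition \ref{prop:envelope}, the function $V/C_1$ satisfies the hypotheses of Proposition \ref{prop:gauss}. Thus
\begin{equation}\label{eq:Vsmall}
\h(\{V>C_1T^3\})\le\frac C{\sqrt{\log T}},
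\end{equation}
where $C$ does not depend on $T$.

\medskip\noindent
{\bf Step 3. Return to $u$.} Let $F=\{u\ge L\}$, and let $G$ be the set of Lemma \ref{lem:hopf} with $s_*=T^{1/10}$. We claim that, almost surely on the event $\{V(W_t)\le C_1T^3,\ \Xi_t\le1\}$, the point $x=W_t$ belongs to $G$.

Choose a state $\sigma=(z,s,q)$ with $s>0$, $b(\sigma)=x$ and $\min(c_1,c_2)\le2C_1T^3$. For large $T$, \eqref{eq:costs} gives $c_2(\sigma)>2C_1T^3$. So $c_1(\sigma)\le2C_1T^3$. For large $T$ this implies $s^{40}\le T^4$ and $\chi(U(\sigma))\le T^4$. Thus $s\le s_*$ and $U(\sigma)\le e^{T^4}$. By \eqref{eq:negpart}, $\int u^-d\mu_\sigma\le1$. Hence $\int u^+d\mu_\sigma\le e^{T^4}$, and
\[
\pi_{z,s}(F)\le\Lambda e^{T^4}/L.
\]
The density of $\zeta$ has a universal positive lower bound on $[\frac1{20},1]$. Therefore $\frac1s\int_{s/20}^sP_r1_F(z)\,dr\le C\pi_{z,s}(F)$. Since $|x-z|\le\Lambda\sqrt s$, \eqref{eq:shift} gives
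\[
\frac1s\int_0^sP_r1_F(x)\,dr\le\frac1{20}+e^{10\Lambda^2}\big(C\pi_{z,s}(F)\big)^{1/2}.
\]
This is at most $1/10$ if $L$ is large in terms of $T$, and the claim follows.

By the claim, \eqref{eq:negpart} and \eqref{eq:Vsmall}, we have $\h(G)\ge1-C/\sqrt{\log T}-1/T$. Lemma \ref{lem:hopf} now gives $\h(F)\le\frac15+C/\sqrt{\log T}$. This is at most $1/4$ for a universal $T$.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:holder}}
After translation, dilation and multiplication by a constant, we may assume that $x=0$, $r=\sqrt d$, $\norm u_\infty\le1$ and $C_0\le1$. We must show that $|u(y)-u(0)|\le C|y|^\eta$. Let $T$, $L$ and $\varepsilon_0$ be as in Proposition \ref{prop:harnack}. The number $R\ge4$ below is a large universal constant; none of the conditions imposed on it depends on the index $j$.

\medskip\noindent
{\bf Step 1. Localization.} Fix a smooth function $\vartheta:\R\to[-1,1]$, equal to $1$ on $(-\infty,\frac14]$ and to $-1$ on $[\frac12,\infty)$. Put $\psi(x)=\vartheta(|x|^2/d)$. Then $\Delta\psi=2\vartheta'+4d^{-2}|x|^2\vartheta''$ is bounded by an absolute constant. By \eqref{eq:interp}, $M^-\psi\le-(-\Delta)^\beta\psi\le C_2$ for an absolute constant $C_2\ge1$. Define
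\[
u_1=\min(u,\psi),\qquad u_2=\min(-u,\psi).
\]
These functions are continuous on $\R^d$, take values in $[-1,1]$, and satisfy $u_1=u=-u_2$ in $B(0,\sqrt d/2)$. Moreover $M^-u_i\le C_2$ in $\R^d$. Indeed, where $u_i(x)=\psi(x)$ we have $\delta u_i(x,\cdot)\le\delta\psi(x,\cdot)$. Any other point lies in $B(0,\sqrt d)$, and there we compare with $\pm u$ in the same way.

\medskip\noindent
{\bf Step 2. The induction.} For $\rho>0$, consider the random compact set
\[
\mathcal S(\rho)=\big\{z\in\R^d:\ t+|z-W_t|^2\le\rho^2\ \hbox{ for some } t\ge0\big\}.
\]
It contains $B(0,\rho)$, and it has the law of $\rho\,\mathcal S(1)$. Let $\omega_j=2(1-\frac1{2L})^j$. We construct nondecreasing sequences $(m_{i,j})_{j\in\mathbb Z}$, $i=1,2$, with $m_{i,j}=-1$ for $j\le0$ and $m_{1,j}+m_{2,j}=-\omega_j$ for $j\ge0$, such that
\begin{equation}\label{eq:induction}
\PP\big(u_i\ge m_{i,j}\hbox{ on }\mathcal S(R^{-j})\big)\ge\tfrac12,\qquad i=1,2.
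\end{equation}
This will prove the theorem. Indeed, it gives $m_{1,j}\le u\le-m_{2,j}$ on $B(0,R^{-j})$ for $j\ge1$. So the oscillation of $u$ on this ball is at most $\omega_j$, and we define $\eta$ by $R^{-\eta}=1-\frac1{2L}$.

For $j\le0$, \eqref{eq:induction} is trivial. Suppose that it holds up to some $j\ge0$, and put
\[
w_i(z)=\frac{2L}{\omega_j}\big(u_i(R^{-j-1}z)-m_{i,j}\big).
\]
For large $R$ we have $M^-w_i\le LC_22^jR^{-(j+1)\alpha_0}\le\varepsilon_0$. Also $w_1+w_2=2L$ in $B(0,R\sqrt d/2)$. For $t\le T$, the complement of this ball has $\gamma_t$-measure at most $4T/R^2\le1/10$. Hence one of the two functions, which we call $w=w_i$, satisfies
\begin{equation}\label{eq:half}
\h(F)\ge\frac9{20},\qquad\hbox{where }F=\{w\ge L\}.
\end{equation}
It suffices to prove that
\begin{equation}\label{eq:goal}
\PP\big(w\ge1\hbox{ on }\mathcal S(1)\big)\ge\tfrac12.
\end{equation}
We can then take $m_{i,j+1}=m_{i,j}+\omega_j/(2L)$ and leave the other sequence unchanged.

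\medskip\noindent
{\bf Step 3. Control of the larger scales.} For $l\ge0$ put $a_l=2L(2^l-1)$. Since $m_{i,j}-m_{i,j-l}\le(2^l-1)\omega_j$, the induction hypothesis gives
\[
\PP\big(w\ge-a_l\hbox{ on }\mathcal S(R^{l+1})\big)\ge\tfrac12.
\]
A path $h$ as in Theorem \ref{thm:borell} satisfies $|h_t|\le a\sqrt t$. So the set $\mathcal S(\rho)$ built from $W$ is contained in the set $\mathcal S((1+a)\rho)$ built from $W+h$. Take $1+a=R^{(l+1)/2}$. For large $R$, the event $\Omega_l=\{w\ge-a_l\hbox{ on }\mathcal S(R^{(l+1)/2})\}$ then satisfies
\[
\PP(\Omega_l^c)\le\exp\big(-\tfrac12(R^{(l+1)/2}-1)^2\big)\le R^{-l-1}.
\]
Put $\Xi=\sum_{l\ge0}a_{l+1}1_{\Omega_l^c}$ and $\varepsilon_1=\varepsilon_0/13$. For large $R$ we have $\E\Xi\le\varepsilon_1$, and $a_l\le\varepsilon_1R^{\theta l}$ for all $l$. We claim that, almost surely,
\begin{equation}\label{eq:wlower}
w(z)\ge-\Xi-\varepsilon_1\big(t+|z-W_t|^2\big)^\theta\qquad\hbox{for all }t\ge0,\ z\in\R^d.
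\end{equation}
Given $t$ and $z$, let $l_0\ge0$ be the least integer with $t+|z-W_t|^2\le R^{l_0+1}$. Let $l\ge l_0$ be the least integer for which $\Omega_l$ occurs; it exists by the Borel--Cantelli lemma. Then $w(z)\ge-a_l$. If $l>l_0$, we have $a_l\le\Xi$. If $l=l_0\ge1$, we have $a_l\le\varepsilon_1(t+|z-W_t|^2)^\theta$. If $l=0$, we have $a_l=0$. This proves \eqref{eq:wlower}.

\medskip\noindent
{\bf Step 4. Improvement along the path.} Let $\tau_0$ be the first time at which $\dist(W_t,\{w\le1\})\le1$, and let $\tau=\min(\tau_0,1)$. If $\tau_0>1$, then $w>1$ on $\mathcal S(1)$. Consider the event
\[
\Omega=\big\{\E[\Xi|\mathcal F_\tau]\le10\varepsilon_1\big\}\cap\big\{|\h(F,W_\tau)-\h(F)|\le\tfrac1{10}\big\}.
\]
By It\^o's formula and \eqref{eq:hsmooth}, $\E|\h(F,W_\tau)-\h(F)|\le3/\log T\le1/100$. Markov's inequality gives $\PP(\Omega)\ge4/5$. We show that $\tau_0>1$ almost surely on $\Omega$.

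Condition on a path up to time $\tau$ in $\Omega\cap\{\tau_0\le1\}$. Choose $z_0$ with $w(z_0)\le1$ and $|z_0-W_\tau|\le1$. The process $W'_t=W_{\tau+t}-W_\tau$ is a new Brownian motion, and
\[
\tau+t+|z_0+z-W_{\tau+t}|^2\le3+2\big(t+|z-W'_t|^2\big).
\]
So \eqref{eq:wlower} gives
\[
w(z_0+z)\ge-(\Xi+3\varepsilon_1)-2\varepsilon_1\big(t+|z-W_t'|^2\big)^\theta\qquad\hbox{for all }t\ge0,\ z\in\R^d.
\]
The conditional mean of $\Xi+3\varepsilon_1$ is at most $\varepsilon_0$. Hence Proposition \ref{prop:harnack} applies to $w(z_0+\cdot)$ and gives $\h(F,z_0)\le1/4$. On the other hand, by \eqref{eq:hsmooth} and \eqref{eq:half},
\[
\h(F,z_0)\ge\frac9{20}-\frac1{10}-\frac2{\log T}>\frac14.
\]
This contradiction shows that $\Omega\cap\{\tau_0\le1\}$ is a null event. Thus \eqref{eq:goal} holds, and the theorem is proved.\qed

\subsection{Proof of Corollary \ref{cor:grad}}
Fix $h\in\R^d$, and put $w=u(\cdot+h)-u$ and $a=\Lip(f)|h|$. By \cite[Lemma 5.8]{CS2}, if bounded continuous functions satisfy $\mathcal Iv_1\ge f_1$ and $\mathcal Iv_2\le f_2$ with $f_1,f_2$ continuous, then $M^+(v_1-v_2)\ge f_1-f_2$. Therefore
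\[
M^+w\ge w-a,\qquad M^-w\le w+a.
\]
The function $\varphi(x)=(1+|x|^2)^{\alpha/4}$ tends to infinity, and $M^+\varphi$ is bounded. At a maximum point of $w-\epsilon\varphi$ we get $w\le a+\epsilon\sup M^+\varphi$. Letting $\epsilon\to0$ gives $w\le a$, and likewise $w\ge-a$.

So $w$ satisfies \eqref{eq:main} in $\R^d$ with $C_0=2a$. Theorem \ref{thm:holder} with $r=\sqrt d$ gives
\[
|w(x)-w(y)|\le C\Lip(f)\,|h|\,|x-y|^\eta.
\]
Since $|w|\le a$, the function $u$ is Lipschitz. We divide by $|h|$ and let $h\to0$ at points $x,y$ of differentiability. The resulting bound shows that $\nabla u$ has a continuous version with the stated modulus.\qed

\subsection{Proof of Theorem \ref{thm:dnn}}
By Theorem \ref{thm:holder} with $r=1$, for $x,y\in B(0,1)$ we have
\[
|u(x)-u(y)|\le C(\sqrt d\,|x-y|)^\eta\le\frac\varepsilon3+b\sqrt d\,|x-y|,\qquad b=C'\varepsilon^{1-1/\eta},
\]
with $C'$ universal. The function $v(x)=\inf_{y\in B(0,1)}\{u(y)+b\sqrt d\,|x-y|\}$ is $b\sqrt d$-Lipschitz, and $|u-v|\le\varepsilon/3$ on $B(0,1)$. Apply Lemma \ref{lem:jackson} to $v$, with accuracy $\varepsilon/3$ and
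\[
k=\lceil9b^2/\varepsilon^2\rceil\le C\varepsilon^{-2/\eta}.
\]
The factors $\sqrt d$ cancel, and the total error is at most $\varepsilon$. The network has $(d+2)m+1$ parameters, and its hidden layer does not depend on $u$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
\noindent
{\bf Part (1).} Let $\mathcal Y$ be the space of multilinear homogeneous polynomials of degree $k$, restricted to the unit sphere with its uniform probability measure. They are spherical harmonics of degree $k$, and $\dim\mathcal Y=\binom dk$. Gaussian hypercontractivity and polar coordinates give $\norm Y_4\le3^{k/2}\norm Y_2$ on $\mathcal Y$. By H\"older's inequality, $\norm Y_2\le3^k\norm Y_1$. The Hahn--Banach theorem then shows that every $Y\in\mathcal Y$ with $\norm Y_2\le3^{-k}$ is the orthogonal projection onto $\mathcal Y$ of a function $g_Y$ with $|g_Y|\le1$.

Let $u_Y$ be the Poisson integral in $B(0,3)$ of $g_Y(\cdot/3)$, extended by zero. For $x\in B(0,2)$, optional stopping gives
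\[
|P_su_Y(x)-u_Y(x)|\le2\,\PP\Big(\sup_{t\le s}|W_t|\ge1\Big)\le2\min\{ds,1\}.
\]
By \eqref{eq:interp}, $u_Y/7$ is a normalized solution with $\Lambda=1$.

For $r<3$, the projection of $u_Y(r\,\cdot)$ onto $\mathcal Y$ is $(r/3)^kY$. Since $\m(|x|\ge1/2)\ge1/2$, we get
\[
\norm{u_Y-u_{Y'}}_{L^2(\m)}\ge2^{-1/2}6^{-k}\norm{Y-Y'}_2.
\]
The ball of radius $3^{-k}$ in $\mathcal Y$ contains $2^{\dim\mathcal Y}$ points at mutual distance at least $3^{-k}/2$. Since $\binom dk\ge(d/k)^k$, Lemma \ref{lem:count} proves the claim.

\medskip\noindent
{\bf Part (2).} Let $m=\lfloor c_0d^{1/5}\rfloor$, with $c_0=c_0(\kappa)$ small, and let $k=\lfloor d/(2m)\rfloor$. Split the first $2km$ coordinates into blocks $(x_i,y_i)\in\R^k\times\R^k$, $i=1,\dots,m$. With $a=\kappa k/16$, put
\[
\xi_i=|x_i|^2-|y_i|^2,\qquad v_i=\tanh(a\xi_i),\qquad e_i=\frac{2av_i(|x_i|^2+|y_i|^2)}{k-2av_i\xi_i}.
\]
In $B(0,2)$ the functions $e_i$ are smooth and satisfy $|e_i|\le\kappa$. A direct computation gives
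\[
(1+e_i)\Delta_{x_i}v_i+(1-e_i)\Delta_{y_i}v_i=4a(1-v_i^2)\Big(ke_i-2av_i\big(|x_i|^2+|y_i|^2+e_i\xi_i\big)\Big)=0.
\]
Let $A$ be diagonal, with entries $1+e_i$ on $x_i$, $1-e_i$ on $y_i$, and $1$ on the remaining coordinates. Extend any $F:\{-1,1\}^m\to\{-1,1\}$ multilinearly to $[-1,1]^m$. Then $u_F=F(v_1,\dots,v_m)$ satisfies $|u_F|\le1$ and $\tr(AD^2u_F)=0$.

Near a point with $|x_1|=|y_1|=1/2$ and all other coordinates zero, the solution $v_1$ changes by at least $\tanh1$ over a distance $1/a=o(d^{-1/2})$. Hence \eqref{eq:holder} cannot hold with $C$ and $\eta$ independent of $d$.

For the size bound, note that $|u_F-F(\sgn\xi)|\le\min\{2,\sum_i(1-|v_i|)\}$. A point with law $\m$ can be written as $\rho Z/|Z|$, with $Z$ standard Gaussian and $\rho$ an independent radius. The event $\rho^2/|Z|^2\ge1/(2d)$ has probability tending to one. On this event, $1-|v_i|\le2\exp(-a|Y_i|/d)$, where $Y_i$ is the difference of two independent chi-square variables with $k$ degrees of freedom. The density of $Y_i$ is at most $C/\sqrt k$. Therefore, with absolute constants,
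\[
\norm{u_F-F(\sgn\xi)}_{L^2(\m)}^2\le\frac{Cmd}{\kappa k^{3/2}}+o(1)\le\frac{Cc_0^{5/2}}\kappa+o(1)\le\frac1{16}
\]
for small $c_0$ and large $d$, uniformly in $F$.

By symmetry, $\sgn\xi$ is uniformly distributed on $\{-1,1\}^m$ under $\m$. By Hoeffding's inequality, a maximal family of functions $F$ that disagree pairwise on at least a quarter of the cube has at least $\exp(2^m/8)$ members. The corresponding $u_F$ are at mutual distance at least $1/2$ in $L^2(\m)$. By Lemma \ref{lem:count} with $\varepsilon=1/8$, one of them requires at least $c\,2^{m/2}$ parameters.\qed

\end{document}
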